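\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\In}{In}

\title{\textbf{Horizon Reduction without Information Loss:\\ Single Transitions Are Minimax Optimal\\ under All-Policy Realizability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) methods often train on short windows cut from logged episodes. We ask how much this costs when a function class can represent the action values of every policy but need not be closed under Bellman backups. In this setting, learning from arbitrary transitions is known to be intractable, and the known positive results use complete trajectories and linear features.

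We prove that cropping costs nothing in the minimax sense. Let episodes have length $T$, let values lie in $[0,1]$, and let $\cF$ be any finite class, or fine net of an infinite class, that represents every policy's action values. From $n$ isolated transitions per step, logged by an unknown policy, one can compete with every policy of concentrability $C$ up to error $\widetilde O(\sqrt{CT\log|\cF|/n})$. A matching lower bound holds for every window length, including whole episodes.

The data need only satisfy flow balance: the states reached at one step must be distributed like the states sampled at the next. Cropping preserves this property. For $D$ linear features and per-step rewards in $[0,1]$, our result lowers the sample bound $\widetilde O(C^3T^7D^3/\varepsilon^2)$ to $\widetilde O(CT^3D/\varepsilon^2)$, and it requires neither trajectories nor coverage of all policies.
\end{abstract}

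\section{Introduction}

An offline RL algorithm must choose a policy using only experience that was logged in advance \citep{levine2020}. When episodes are long, it usually sees this experience through short windows, such as single transitions or multi-step segments. The length of these windows strongly affects performance in practice \citep{park2025}.

\citet{nidadala2026} argue that this \emph{horizon reduction} can destroy the information needed to identify a good policy. They call a problem \emph{$H$-sufficient} if windows of length $H$ identify optimal behavior, and they ask which task classes have this property. Their indistinguishability examples hide the difference between states of different value. The harder case is a representation that hides no such difference, so that the action values of every policy can be expressed in it.

Existing theory suggests that windows lose a great deal even then. \citet{foster2022} prove that all-policy realizability and good coverage do not allow sample-efficient learning from transitions. \citet{tkachuk2024} prove that, for linear features, the same assumptions do allow it from complete trajectories. Their method skips over stretches of an episode that can be arbitrarily long, so it cannot be run on short windows. Together these results point to the links between consecutive steps as the essential resource.

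We show that these links are not needed. Transitions cut from logged episodes retain a conservation law that the hard instances of \citet{foster2022} violate. This law alone yields the optimal rate, for general function classes and with windows of length one.

\paragraph{Contributions.}
\begin{enumerate}
\item We give a learner that uses only single transitions and all-policy realizability. It needs no Bellman completeness, density-ratio class, linear structure, or knowledge of the logging policy.
\item We prove that it competes with every covered policy at the rate $\sqrt{CT\log|\cF|/n}$, up to logarithms. The bound has no burn-in term and does not depend on the numbers of states or actions (Theorem~\ref{thm:upper}).
\item We show that this is the minimax rate for every window length from $1$ to $T$ (Theorem~\ref{thm:minimax}).
\end{enumerate}

\section{Preliminaries}

\subsection{Markov Decision Processes}

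We consider a Markov decision process (MDP) with finite state and action spaces $\cS$ and $\cA$, steps $t=1,\dots,T$, and a fixed initial state $s_1$. At step $t$, a pair $(s,a)$ produces a reward $r\in[0,1]$ with mean $\bar r_t(s,a)$ and a next state $s'\sim P_t(\cdot\mid s,a)$. We write $(P_tV)(s,a)=\sum_{s'}P_t(s'\mid s,a)V(s')$.

A \emph{rule} $\tau$ maps states to distributions over actions, and $g(s,\tau)=\sum_a\tau(a\mid s)g(s,a)$. A Markov policy $\pi=(\pi_1,\dots,\pi_T)$ is a sequence of rules. Its action values are denoted $Q^\pi_t$, and we assume that they always lie in $[0,1]$. Dividing the rewards by $T$ ensures this. For any policy, Markov or not, $J(\pi)$ is the expected total reward and $d_t^\pi$ is the law of $(s_t,a_t)$.

We use the following fact repeatedly. Suppose that
\begin{equation}\label{eq:interval}
V_{T+1}=0,\qquad Q_t=\bar r_t+P_tV_{t+1},\qquad \min_aQ_t(s,a)\le V_t(s)\le\max_aQ_t(s,a)
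\end{equation}
for all $t$ and $s$. Then $Q=Q^\pi$ for some Markov policy $\pi$: choose $\pi_t$ so that $Q_t(s,\pi_t)=V_t(s)$.

We write $\ip{\rho}{g}$ for the integral of $g$ against a measure $\rho$. A function of the state is also regarded as a function of $(s,a)$. Distances between functions are in the supremum norm, $x_+=\max\{x,0\}$, and $O(\cdot)$ hides only absolute constants.

\subsection{Offline Reinforcement Learning}

The dataset consists of $2n$ independent \emph{rounds}. For each step $t$, a round contains one transition $(s,a,r,s')$ with $(s,a)\sim\mu_t$ and $(r,s')$ drawn from the MDP. Transitions in the same round may be independent or arbitrarily dependent. The distributions $\mu_t$ are unknown, and $\mu_t(s)$ denotes the state marginal.

\begin{assumption}[Flow balance]\label{as:flow}
$\mu_1(s_1)=1$, and $\mu_{t+1}(s')=\sum_{s,a}\mu_t(s,a)P_t(s'\mid s,a)$ for all $t<T$ and all $s'$.
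\end{assumption}

\begin{assumption}[All-policy realizability]\label{as:real}
The learner is given a finite class $\cF$ of functions $\cS\times\cA\to[0,1]$. For every Markov policy $\pi$ and every $t$, some $f\in\cF$ is within $\xi=1/(33Tn^3)$ of $Q_t^\pi$.
\end{assumption}

If an infinite class contains every $Q_t^\pi$, we take $\cF$ to be a $\xi$-net of it. For a class that is Lipschitz in $D$ bounded parameters, this gives $\log|\cF|=\widetilde O(D)$. The \emph{concentrability} of a policy is
\[
C^\pi=\max_{t,s,a}\frac{d^\pi_t(s,a)}{\mu_t(s,a)}\in[1,\infty],\qquad\text{with }0/0=0 .
\]

\subsection{Horizon Reduction}

Split $\{1,\dots,T\}$ into consecutive blocks of length $H$, the last possibly shorter. An \emph{$H$-cropped dataset} contains $2n$ windows for each block. Each window is labeled by its block and is cut from its own independent episode of a logging policy. Thus $H=T$ gives complete trajectories, $H=1$ gives isolated transitions, and the total number of transitions does not depend on $H$.

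Grouping the $i$th windows of all blocks gives $2n$ independent rounds. Assumption~\ref{as:flow} holds automatically, even if the logging policy depends on the history or is a mixture of policies.

\section{Horizon Reduction without Information Loss}

\begin{theorem}[Single transitions suffice]\label{thm:upper}
There are an absolute constant $c_0$ and a learner, whose inputs are $\cF$, $\delta\in(0,1]$ and the dataset, with the following property. Under Assumptions~\ref{as:flow} and~\ref{as:real}, with probability at least $1-\delta$, it returns a Markov policy $\hat\pi$ such that
\[
J(\pi)-J(\hat\pi)\le c_0\sqrt{\frac{C^\pi\,T\,\log(2nT|\cF|/\delta)}{n}}\qquad\text{for every policy }\pi .
\]
\end{theorem}

To compare window lengths, let $R_H$ be the minimax value of $\E[\sup_{\pi:\,C^\pi\le C}J(\pi)-J(\hat\pi)]$ for learners that see an $H$-cropped dataset. The worst case is over all MDPs, logging policies, and classes of size at most $N$ that satisfy Assumption~\ref{as:real}.

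\begin{theorem}[Window length does not affect the minimax rate]\label{thm:minimax}
Let $T\ge2$, $C\ge2$ and $N\ge\xi^{-2}$. For every $H\in\{1,\dots,T\}$,
\[
R_H=\Theta\left(\min\left\{1,\sqrt{\frac{CT\log N}{n}}\right\}\right),
\]
with absolute constants. The lower bound holds even if the logging policy is known and every policy has concentrability at most $C$.
\end{theorem}

The proof of Theorem~\ref{thm:upper} treats two kinds of state differently. At a state whose actions have different values, a policy can move the value freely within an interval. Assumption~\ref{as:real} then forces $\cF$ to encode the backup of \emph{any} payoff placed on such states, so estimation errors can be stopped there.

At a state whose actions nearly tie, errors cannot be stopped. Earlier methods follow the logged trajectory until it leaves these states. We instead learn a default rule under which a convex measure of the error does not grow from one step to the next. Flow balance makes these one-step bounds telescope.

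\section{Constructions}

Sections~\ref{sec:dict}--\ref{sec:tests} define the learner. Sections~\ref{sec:stop} and~\ref{sec:flow} construct objects used only in its analysis. We rely on two classical theorems about nonempty compact convex subsets of Euclidean space. The minimax theorem says that $\min\max=\max\min$ for a continuous function that is convex in the minimized variable and concave in the maximized one \citep{sion1958}. Kakutani's theorem says that a set-valued self-map with nonempty convex values and closed graph has a fixed point \citep{kakutani1941}.

\subsection{Auxiliary Classes}\label{sec:dict}

Let $N=|\cF|$. Fix a coverage level $C\ge1$ and put
\[
\Lambda=\log\frac{nT(2N)^{16}}{\delta},\qquad \lambda=\sqrt{\frac{CT\Lambda}{n}} .
\]
Throughout this section we assume $\lambda\le1/72$.

\paragraph{The potential.}
Define $\psi:\mathbb R\to[0,\infty)$ by $\psi(0)=0$ and $\psi'(x)=\min\{1,nx_+\}+2x_+$. It is convex and satisfies $x_+\le\psi(x)+1/n$. For $x\le3$ we have $\psi(x)\le12$ and $\psi'(x)\le7$. For $x,y\le3$,
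\begin{equation}\label{eq:breg}
(\psi(y)-\psi(x))^2\le49(y_+-x_+)^2\le49\big[\psi(y)-\psi(x)-\psi'(x)(y-x)\big].
\end{equation}
The second inequality holds for the function $x_+^2$ in place of $\psi$, by checking signs, and $\psi(x)-x_+^2$ is convex.

For $z\ge0$ let $\psi^*(z)=\sup_x(zx-\psi(x))$. This function is convex, nonnegative and nondecreasing, and $\psi^*(1)\le1/n$. We have $zx\le\psi^*(z)+\psi(x)$, with equality when $z=\psi'(x)$.

\paragraph{Gates.}
The \emph{gate} of a function $f$ on $\cS\times\cA$ is
\[
\theta_f(s)=\clip_{[0,1]}\Big(n\big(\max_af(s,a)-\min_af(s,a)\big)-1\Big).
\]
It equals $0$ where the values $f(s,\cdot)$ spread over at most $1/n$, and $1$ where they spread over at least $2/n$. The map $f\mapsto\theta_f$ is $2n$-Lipschitz.

\paragraph{Classes.}
Let $\varphi(x)=x+24\lambda(3x-x^2)$. On $[0,1]$ it is $2$-Lipschitz and satisfies $x\le\varphi(x)\le x+48\lambda\le2$. Define
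\begin{align*}
\cK&=\{\varphi\circ f:f\in\cF\},\qquad\qquad \Theta=\{\theta_f:f\in\cF\},\\
\cG&=\big\{\clip_{[-3,3]}\big(f_0+16Tn(f_1-f_2)\big): f_0\in\cF\cup\{0\},\ f_1,f_2\in\cF\big\},\\
\cE&=\big\{g-k:g\in\cG,\ k\in\cK\cup\{0\}\big\},\\
\cW&=\{\psi'(e)/7:e\in\cE\}\cup\{\text{the constant }1/(7C)\}.
\end{align*}
Functions in $\cE$ take values in $[-5,3]$, and functions in $\cW$ take values in $[0,1]$. Also $|\Theta|,|\cK|\le N$, $|\cG|\le2N^3$, and $|\cW|\le|\cE|+1\le(2N)^4$.

\subsection{A Default Rule That Does Not Amplify Errors}

We cannot estimate the logging policy, because it belongs to no known class. We can still find a rule that does at least as well on every potential that we will use.

\paragraph{Construction.}
Fix $t$. For $\theta\in\Theta$, $e\in\cE$ and a distribution $p$ on $\cA$, let
\[
Y_{\theta,e}(s,p,a)=(1-\theta(s))\big[\psi(e(s,p))-\psi(e(s,a))\big]\in[-12,12].
\]
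Start with weights $M_0(\theta,e)=1$ and process the first $n$ rounds in order. Before reading round $i$, choose a rule $\sigma^i$ such that
\begin{equation}\label{eq:defensive}
\sum_{\theta,e}\frac{M_{i-1}(\theta,e)}{1-Y_{\theta,e}(s,\sigma^i(s),a)/100}\le\sum_{\theta,e}M_{i-1}(\theta,e)\qquad\text{for all }(s,a).
\end{equation}
Then read the step-$t$ pair $(s,a)$ of round $i$, and let $M_i(\theta,e)$ be the corresponding summand on the left. The \emph{default rule} is $\sigma_t=\frac1n\sum_i\sigma^i$.

\begin{proposition}[No amplification]\label{prop:default}
The rules $\sigma^i$ exist. Except with probability $T(2N)^5e^{-\Lambda}$, for all $t$, $\theta\in\Theta$ and $e\in\cE$,
\[
\ip{\mu_t}{(1-\theta)\psi(e(\cdot,\sigma_t))}\le\ip{\mu_t}{(1-\theta)\psi(e)}+200\Lambda/n .
\]
\end{proposition}

\begin{proof}
Fix $s$ and $p$, draw $a\sim p$, and write $Y=Y_{\theta,e}(s,p,a)$. Applying \eqref{eq:breg} with $x=e(s,p)$ and $y=e(s,a)$ gives $\E Y^2\le-49\,\E Y$. Since $1/(1-z)\le1+z+2z^2$ for $|z|\le1/2$, we get $\E[1/(1-Y/100)]\le1$. So against each distribution of $a$, the choice $\sigma^i(s)$ equal to that distribution satisfies \eqref{eq:defensive} on average. The left side of \eqref{eq:defensive} is convex in $\sigma^i(s)$, so the minimax theorem gives one choice that works for every $a$.

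By \eqref{eq:defensive}, $M_n(\theta,e)\le|\Theta||\cE|\le e^\Lambda$. Fix $(\theta,e)$, and let $\bar Y_i$ be the mean of its round-$i$ value of $Y$ given the earlier rounds. Since $1-z\le e^{-z}$, the variable $M_n(\theta,e)^{-1}\exp(\sum_i\bar Y_i/100)$ has mean at most $1$. By Markov's inequality, $\sum_i\bar Y_i\le200\Lambda$ except with probability $e^{-\Lambda}$. Convexity of $\psi$ transfers this bound to the average rule $\sigma_t$. A union bound finishes the proof.
\end{proof}

\subsection{A Small Menu of Rules}

Where actions matter, we need a rule that does as well as the comparator and also avoids poorly covered actions. Such a rule may have no short description in terms of $\cF$. We therefore build a small menu of rules from the data, and later take mixtures of them.

For $w:\cS\times\cA\to[0,1]$ and $t>1$, define the \emph{inflow}
\[
\In_t[w](s')=\sum_{s,a}\mu_{t-1}(s,a)\,w(s,a)\,P_{t-1}(s'\mid s,a).
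\]
For $t=1$ we use only the constant weight $w=1/(7C)$, and $\In_1[w]$ is a mass $w$ at $s_1$.

\paragraph{Construction.}
Fix $t$ and $(\theta,w,g)\in\Theta\times\cW\times\cG$. The \emph{costs} are the functions $\chi=e_+/3$ with $e\in\cE$. They take values in $[0,1]$. Start with weights $M_0(\chi)=1$ and again process the first $n$ rounds.

Before reading round $i$, let $\bar\chi_i$ be the average of the costs weighted by $M_{i-1}$. Let $\tau^i$ choose in each state an action maximizing $\frac29g(s,a)-\bar\chi_i(s,a)$. Let $(\tilde s,\tilde a,\tilde s')$ come from the step-$(t-1)$ transition of round $i$, with $\tilde s'=s_1$ if $t=1$, and let $(s,a)$ be its step-$t$ pair. Put
\[
X=w(\tilde s,\tilde a)\,\theta(\tilde s')\,\chi(\tilde s',\tau^i),\qquad Y=\theta(s)\chi(s,a),\qquad M_i(\chi)=M_{i-1}(\chi)\Big(1+\frac{X-Y}2\Big).
\]
The menu entry is $\tau_t[\theta,w,g]=\frac1n\sum_i\tau^i$. Each step has at most $(2N)^8$ entries.

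\begin{proposition}[Menu guarantee]\label{prop:menu}
Except with probability $T(2N)^{12}e^{-\Lambda}$, every entry $\tau=\tau_t[\theta,w,g]$ has the following property. Let $\theta',w',g'$ be within $1/n$ of $\theta,w,g$, where $\theta'$ and $w'$ take values in $[0,1]$. Let $\rho$ be any measure with $0\le\rho\le\mu_t$ and state marginal $\nu=\In_t[w']$. Then for all $e\in\cE$,
\[
\ip{\rho}{\theta'g'}-\ip{\nu}{\theta'g'(\cdot,\tau)}+\ip{\nu}{\theta'e_+(\cdot,\tau)}\le3\ip{\mu_t}{\theta'e_+}+O(\Lambda/n).
\]
\end{proposition}

\begin{proof}
Given the earlier rounds, $X$ and $Y$ have means $x_i(\chi)=\ip{\In_t[w]}{\theta\chi(\cdot,\tau^i)}$ and $y(\chi)=\ip{\mu_t}{\theta\chi}$. In round $i$ the total weight is multiplied by a factor with conditional mean $1+\frac12(x_i(\bar\chi_i)-y(\bar\chi_i))$. Markov's inequality, applied as above, gives
\[
\log\sum_\chi M_n(\chi)\le\frac12\sum_i\big(x_i(\bar\chi_i)-y(\bar\chi_i)\big)+2\Lambda
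\]
except with probability $e^{-\Lambda}$.

On $[0,1]^2$ we have $(1+\frac{X-Y}{2})^{-1}\le1-X/3+Y$, because the left side is convex and the inequality holds at the four corners. So for each $\chi$, except with probability $e^{-\Lambda}$,
\[
\log M_n(\chi)\ge\sum_i\big(x_i(\chi)/3-y(\chi)\big)-\Lambda .
\]
Take a union bound over all these events and combine the two displays:
\begin{equation}\label{eq:mw}
\frac1n\sum_ix_i(\chi)-3y(\chi)\le\frac3{2n}\sum_i\big(x_i(\bar\chi_i)-y(\bar\chi_i)\big)+\frac{9\Lambda}{n}.
\end{equation}

The rest is deterministic. Replace $(\theta,w)$ by $(\theta',w')$ in the definitions of $x_i$ and $y$, keeping $\tau^i$ and $\bar\chi_i$ fixed. This changes each side of \eqref{eq:mw} by $O(1/n)$. Using $\rho\le\mu_t$ and then the definition of $\tau^i$,
\[
x_i(\bar\chi_i)-y(\bar\chi_i)\le\ip{\nu}{\theta'\bar\chi_i(\cdot,\tau^i)}-\ip{\rho}{\theta'\bar\chi_i}\le\tfrac29\big[\ip{\nu}{\theta'g(\cdot,\tau^i)}-\ip{\rho}{\theta'g}\big].
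\]
Insert this into \eqref{eq:mw}, multiply by $3$, and replace $g$ by $g'$ at a cost of $O(1/n)$.
\end{proof}

\subsection{Certificates from One-Step Tests}\label{sec:tests}

\paragraph{Candidate policies.}
Let $\Pi_t$ be the convex hull of the at most $(2N)^8$ rules
\begin{equation}\label{eq:rules}
s\mapsto\theta(s)\,\tau_t[\theta,w,g](s)+(1-\theta(s))\,\sigma_t(s),
\end{equation}
and let $\Pi=\Pi_1\times\dots\times\Pi_T$. This set depends only on the first $n$ rounds.

\paragraph{Tests.}
A \emph{critic} is a sequence $k=(k_1,\dots,k_T)\in\cK^T$, and we set $k_{T+1}=0$. For $\pi\in\Pi$ and a step-$t$ transition, put
\[
Z=r+k_{t+1}(s',a')-k_t(s,a)\in[-2,3],\qquad a'\sim\pi_{t+1}(s'),
\]
where no $a'$ is needed if $t=T$. Let $\E_t$ denote expectation over the step-$t$ transition and $a'$. Let $\widehat\E_t$ denote the average over the last $n$ rounds, with $a'$ integrated exactly. The critic \emph{passes for $\pi$} if
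\[
\widehat\E_t\big[w(s,a)(Z+\lambda Z^2)\big]\le\frac{2\Lambda}{\lambda n}\qquad\text{for all }t\text{ and all }w\in\cW .
\]
The \emph{certificate} of $\pi$ is
\[
\underline J_C(\pi)=\min\{k_1(s_1,\pi_1):k\text{ passes for }\pi\}-49\lambda ,
\]
and it is $-\infty$ if no critic passes.

\paragraph{The learner.}
Carry out the construction for each $C\in\{1,2,4,\dots\}$ with $\lambda\le1/72$. Among all these levels and their candidate policies, return a policy whose certificate is within $1/n$ of the supremum. If there is no such level, return any policy.

\begin{proposition}[Validity of the tests]\label{prop:tests}
Except with probability $2T(2N)^{14}e^{-\Lambda}$, the following hold for all $\pi\in\Pi$.
\begin{enumerate}
\item[(a)] If $k$ passes for $\pi$, then $\E_t[wZ]\le3\Lambda/(\lambda n)$ for all $t$ and all $w\in\cW$.
\item[(b)] Some critic passes for $\pi$, and $\underline J_C(\pi)\le J(\pi)$.
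\end{enumerate}
\end{proposition}

\begin{proof}
Condition on the first $n$ rounds. For $|z|\le1/2$ we have $e^{-z-z^2}\le1-z$ and $e^z\le1+z+z^2$. As $0\le w\le1$ and $|\lambda Z|\le1/24$, it follows that
\[
e^{-\lambda w(Z+\lambda Z^2)}\le1-\lambda wZ,\qquad e^{\lambda w(Z+\lambda Z^2)}\le1+\lambda w(Z+3\lambda Z^2).
\]
Fix $t,w,k_t,k_{t+1}$ and a rule $\pi_{t+1}$ of the form \eqref{eq:rules}. Apply Jensen's inequality in $a'$ and Markov's inequality to the product over rounds. Except with probability $2e^{-\Lambda}$,
\begin{equation}\label{eq:conc}
\E_t[wZ]-\frac{\Lambda}{\lambda n}\le\widehat\E_t[w(Z+\lambda Z^2)]\le\E_t[w(Z+3\lambda Z^2)]+\frac{\Lambda}{\lambda n}.
\end{equation}
Take a union bound. All three expectations are linear in $\pi_{t+1}$, so \eqref{eq:conc} extends to the convex hull $\Pi_{t+1}$. Its first inequality proves (a).

For (b), first consider $k_t=\varphi\circ Q_t^\pi$. Fix $(s,a)$ and write $q=Q^\pi_t(s,a)$ and $q'=Q^\pi_{t+1}(s',a')$, with $q'=0$ if $t=T$. Then
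\[
Z=r+q'-q+24\lambda\big[(3-2q)(q'-q)-(q'-q)^2\big].
\]
The Bellman equation gives $\E[q'-q\mid s,a]=-\bar r_t(s,a)$, and $3-2q\ge1$. Hence
\[
\E[Z\mid s,a]\le-24\lambda\,\E\big[r+(q'-q)^2\mid s,a\big].
\]
Since $\varphi$ is $2$-Lipschitz, $Z^2\le8\big(r+(q'-q)^2\big)$. Therefore $\E[Z+3\lambda Z^2\mid s,a]\le0$.

Now replace each $Q_t^\pi$ by a member of $\cF$ within $\xi$ of it. This changes $Z+3\lambda Z^2$ by at most $5\xi\le\Lambda/(\lambda n)$, so the resulting critic passes by \eqref{eq:conc}. It satisfies $k_1(s_1,\pi_1)\le J(\pi)+\xi+48\lambda\le J(\pi)+49\lambda$.
\end{proof}

\subsection{Stopped Values Are Representable}\label{sec:stop}

It remains to show that some candidate has a high certificate. The next construction takes the place of Bellman completeness.

\paragraph{Base values.}
A \emph{selector} is an array $m$ of numbers $m_t(s)\in[0,1]$. Given $m$, set $V^\circ_{T+1}=0$ and define, backward in $t$,
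\begin{align*}
Q^\circ_t&=\bar r_t+P_tV^\circ_{t+1},&B_t&=m_t\min_aQ^\circ_t(\cdot,a)+(1-m_t)\max_aQ^\circ_t(\cdot,a),\\
\theta_t&=\theta_{Q_t^\circ},&V_t^\circ&=\theta_tB_t+(1-\theta_t)\,Q_t^\circ(\cdot,\sigma_t).
\end{align*}
By \eqref{eq:interval}, $Q^\circ$ is the action-value function of a Markov policy. In particular, $Q^\circ$ and $B$ take values in $[0,1]$.

\paragraph{Stopped values.}
For an array $c$ of payoffs $c_t(s)\in[-2,2]$, define
\[
W^c_{T+1}=0,\qquad U^c_t=P_tW^c_{t+1},\qquad W_t^c=\theta_tc_t+(1-\theta_t)\,U_t^c(\cdot,\sigma_t).
\]
These are the expected payoffs of a process that follows $\sigma$, stops at $(t,s)$ with probability $\theta_t(s)$, and then collects $c_t(s)$. They are linear in $c$ and bounded by $2$ in absolute value.

For an array $h$ with entries in $[0,2]$, put $Q^h=Q^\circ-U^{B-h}$ and $V^h=V^\circ-W^{B-h}$. Then $Q^h$ is affine in $h$ and takes values in $[-1,3]$. Moreover,
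\begin{equation}\label{eq:stopped}
V^h_{T+1}=0,\qquad Q_t^h=\bar r_t+P_tV^h_{t+1},\qquad V_t^h=\theta_th_t+(1-\theta_t)\,Q_t^h(\cdot,\sigma_t).
\end{equation}

\begin{proposition}[Representability]\label{prop:rep}
For all $m$, $c$, $h$ and $t$, the gate $\theta_t$ is within $1/n$ of a member of $\Theta$, and each of $U_t^c$ and $Q_t^h$ is within $1/n^2$ of a member of $\cG$.
\end{proposition}

\begin{proof}
The first claim follows from Assumption~\ref{as:real} and $2n\xi\le1/n$. For the second, let $\eta=1/(16Tn)$. We construct two Markov policies whose action values differ by exactly $\eta U^c$.

Let $\iota_t(s)=1$ if $V_t^\circ(s)$ is at most the midpoint of $[\min_aQ_t^\circ(s,a),\max_aQ_t^\circ(s,a)]$, and let $\iota_t(s)=-1$ otherwise. For $j\in\{0,1\}$, set $\Delta^j_{T+1}=0$ and
\[
\Delta_t^j(s)=\begin{cases}\eta\big[\iota_t(s)\,(4(T-t)+2)+jW_t^c(s)\big]&\text{if }\theta_t(s)>0,\\[2pt] (P_t\Delta^j_{t+1})(s,\sigma_t)&\text{if }\theta_t(s)=0.\end{cases}
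\]
Backward induction gives $|\Delta_t^j|\le4\eta(T-t+1)$ and $\Delta^1_t-\Delta^0_t=\eta W_t^c$. Let $V^{(j)}_t=V^\circ_t+\Delta_t^j$ and $Q^{(j)}_t=\bar r_t+P_tV^{(j)}_{t+1}$. Then $|Q_t^{(j)}-Q^\circ_t|\le4\eta(T-t)$ and $Q^{(1)}_t-Q_t^{(0)}=\eta U_t^c$.

We check \eqref{eq:interval} for $(Q^{(j)},V^{(j)})$. If $\theta_t(s)=0$, then $V_t^{(j)}(s)=Q_t^{(j)}(s,\sigma_t)$. If $\theta_t(s)>0$, the values $Q^\circ_t(s,\cdot)$ spread over more than $1/n=16\eta T$. When $\iota_t(s)=1$, this gives
\begin{align*}
V_t^{(j)}(s)&\ge\min_aQ^\circ_t(s,a)+4\eta(T-t)\ge\min_aQ_t^{(j)}(s,a),\\
V_t^{(j)}(s)&\le\max_aQ_t^\circ(s,a)-8\eta T+4\eta T\le\max_aQ_t^{(j)}(s,a).
\end{align*}
The case $\iota_t(s)=-1$ is symmetric.

So $Q_t^\circ$, $Q_t^{(0)}$ and $Q^{(1)}_t$ are each within $\xi$ of $\cF$. Substituting these approximations into $U^c_t=(Q_t^{(1)}-Q_t^{(0)})/\eta$ and $Q^h_t=Q^\circ_t-U_t^{B-h}$ causes an error of at most $\xi(1+2/\eta)\le1/n^2$. Clipping to $[-3,3]$ does not increase it.
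\end{proof}

\subsection{A Reference Flow}\label{sec:flow}

Switching the comparator to the default rule at near-ties may send it into poorly covered states. We must therefore reroute it. The rerouting changes the values that decide which states are near-ties, so we choose the two together as a fixed point.

\begin{proposition}[Reference flow]\label{prop:flow}
Suppose that the conclusion of Proposition~\ref{prop:default} holds, and let $C^{\pi^\star}\le C$. There are a selector $m$, weights $w_0=1/(7C),w_1,\dots,w_{T-1}$ and measures $\rho_1,\dots,\rho_T$ with these properties.
\begin{enumerate}
\item[(a)] Each $w_t$ takes values in $[0,1]$ and is within $1/n$ of a member of $\cW$.
\item[(b)] $0\le\rho_t\le7C\mu_t$, and $\rho_t$ has state marginal $\nu_t=7C\In_t[w_{t-1}]$.
\item[(c)] For every array $h$ with entries in $[0,2]$,
\[
J(\pi^\star)\le V_1^h(s_1)+\sum_t\ip{\rho_t}{\theta_t(Q_t^h-h_t)}+O(CT\Lambda/n).
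\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $d_t=d_t^{\pi^\star}$.

\emph{Step 1: the fixed point.} Given a selector $m$ and payoff arrays $c^1,\dots,c^T$ with entries in $[-2,2]$, put
\[
u_t=U_t^{c^t},\qquad w_t=\psi'(u_t)/7,\qquad x_t=C\psi'(u_t)\,\mu_t,\qquad\nu_t=7C\In_t[w_{t-1}].
\]
Where $\mu_t(s)>0$, let $z_t(s)=\nu_t(s)/(C\mu_t(s))$. Then $z_1(s_1)=1/C$. By flow balance,
\begin{equation}\label{eq:cond}
z_{t+1}(s')=\E_t\big[\psi'(u_t(s,a))\mid s'\big]\le7 ,
\end{equation}
and $\nu_t$ vanishes wherever $\mu_t$ does.

For each $(t,s)$, consider the path in $\mathbb R^{\cA}$ that runs straight from $0$ to $d_t(s,\cdot)$, then straight to $C\mu_t(s,\cdot)$, and then outward along the ray through that point. It is nondecreasing in every coordinate. Let $\rho_t(s,\cdot)$ be its unique point of total mass $\nu_t(s)$. This point depends continuously on $\nu_t(s)$, and
\begin{equation}\label{eq:cap}
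\rho_t(s,a)\le C\max\{1,z_t(s)\}\,\mu_t(s,a).
\end{equation}
Finally, let $y_t(s,a)=\theta_t(s)\rho_t(s,a)+(1-\theta_t(s))\nu_t(s)\sigma_t(a\mid s)$.

Map $(m,c^1,\dots,c^T)$ to the set of all $(\tilde m,\tilde c^1,\dots,\tilde c^T)$ in the same box such that
\begin{itemize}
\item each $\tilde m_t(s)$ maximizes $\tilde m_t(s)\,(\nu_t(s)-d_t(s))$, and
\item each $\tilde c^t$ maximizes $c\mapsto\ip{y_t-x_t}{U_t^c}$, with $U^c$ computed from $m$.
\end{itemize}
These objectives are linear, and their coefficients are continuous in $(m,c^1,\dots,c^T)$. So the map has nonempty convex values and a closed graph. We work at a fixed point given by Kakutani's theorem.

Property (a) follows from Proposition~\ref{prop:rep}, because $\psi'$ is $(n+2)$-Lipschitz and $\cG\subseteq\cE$. Property (b) follows from \eqref{eq:cond} and \eqref{eq:cap}.

\emph{Step 2: comparison with $\pi^\star$.} If $\nu_t(s)>d_t(s)$, then $\rho_t(s,\cdot)\ge d_t(s,\cdot)$ and $B_t(s)=\min_aQ_t^\circ(s,a)$. If $\nu_t(s)<d_t(s)$, then $\rho_t(s,\cdot)\le d_t(s,\cdot)$ and $B_t(s)=\max_aQ_t^\circ(s,a)$. Otherwise $\rho_t(s,\cdot)=d_t(s,\cdot)$. In all cases $(\rho_t-d_t)(Q^\circ_t-B_t)\ge0$ pointwise.

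Telescoping along $\pi^\star$ gives $J(\pi^\star)=V_1^\circ(s_1)+\sum_t\ip{d_t}{Q_t^\circ-V_t^\circ}$. Where $\theta_t(s)<1$, the values $Q^\circ_t(s,\cdot)$ spread over less than $2/n$. Hence $Q^\circ_t-V^\circ_t\le\theta_t(Q^\circ_t-B_t)+2/n$, and
\begin{equation}\label{eq:base}
J(\pi^\star)\le V_1^\circ(s_1)+\sum_t\ip{\rho_t}{\theta_t(Q_t^\circ-B_t)}+2T/n .
\end{equation}

\emph{Step 3: $x_t$ and $y_t$ nearly agree on stopped values.} Let $\Phi_t=\ip{\mu_t}{\psi^*(z_t)}$ and $\Phi_{T+1}=0$. Apply $zx\le\psi^*(z)+\psi(x)$ to both parts of $y_t$. By \eqref{eq:cap} and $\psi^*(\max\{1,z\})\le\psi^*(z)+1/n$,
\begin{align*}
\tfrac1C\ip{y_t}{u_t}&\le\Phi_t+\tfrac1n+\ip{\mu_t}{\theta_t\psi(u_t)}+\ip{\mu_t}{(1-\theta_t)\psi(u_t(\cdot,\sigma_t))}\\
&\le\Phi_t+\ip{\mu_t}{\psi(u_t)}+O(\Lambda/n).
\end{align*}
The second line is Proposition~\ref{prop:default}, applied to the approximations of $\theta_t$ and $u_t$ from Proposition~\ref{prop:rep}. On the other hand, \eqref{eq:cond} and Jensen's inequality give
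\[
\tfrac1C\ip{x_t}{u_t}=\ip{\mu_t}{\psi(u_t)}+\ip{\mu_t}{\psi^*(\psi'(u_t))}\ge\ip{\mu_t}{\psi(u_t)}+\Phi_{t+1}.
\]
Subtract and sum over $t$. The terms $\Phi_t$ telescope, and $\Phi_1\le1/n$. Since each $c^t$ is a maximizer, every payoff array $c$ satisfies
\begin{equation}\label{eq:match}
\sum_t\ip{y_t-x_t}{U_t^c}\le\sum_t\ip{y_t-x_t}{u_t}\le O(CT\Lambda/n).
\end{equation}

\emph{Step 4: conclusion.} The definitions give
\[
\ip{y_t}{U_t^c}=\ip{\nu_t}{W_t^c}+\ip{\rho_t}{\theta_t(U^c_t-c_t)},\qquad\ip{x_t}{U_t^c}=\ip{\nu_{t+1}}{W^c_{t+1}},
\]
where the last quantity is $0$ for $t=T$. So \eqref{eq:match} says that
\[
W_1^c(s_1)+\sum_t\ip{\rho_t}{\theta_t(U_t^c-c_t)}\le O(CT\Lambda/n).
\]
Take $c=B-h$. Substituting $V^\circ=V^h+W^c$, $Q^\circ=Q^h+U^c$ and $B=h+c$ into \eqref{eq:base} proves (c).
\end{proof}

\section{One-Step Sufficiency and Necessary Conditions}

\subsection{Proof of Theorem~\ref{thm:upper}}

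For each level $C$, Propositions~\ref{prop:default}--\ref{prop:tests} fail with total probability at most $T(2N)^{16}e^{-\Lambda}=\delta/n$. The learner uses at most $n$ levels. We work on the event, of probability at least $1-\delta$, that none of them fails.

Fix a policy $\pi^\star$ with finite concentrability, and let $C$ be the power of two in $[C^{\pi^\star},2C^{\pi^\star})$. If $\lambda>1/72$, the claimed bound exceeds $1$ once $c_0$ is large enough. So assume $\lambda\le1/72$, and take the objects given by Proposition~\ref{prop:flow}.

\paragraph{Choosing a candidate.}
Fix $t$. Choose $\hat\theta_t\in\Theta$ and $\hat w\in\cW$ within $1/n$ of $\theta_t$ and $w_{t-1}$, with $\hat w=w_0$ if $t=1$. For a rule $\tau$ and an array $h$ with entries in $[0,2]$, define
\[
\Gamma_t(\tau,h)=\ip{\rho_t}{\theta_tQ_t^h}-\ip{\nu_t}{\theta_tQ_t^h(\cdot,\tau)}+\max_{e\in\cE}\Big[\ip{\nu_t}{\theta_te_+(\cdot,\tau)}-21C\ip{\mu_t}{\theta_te_+}\Big].
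\]
For each $h$, Proposition~\ref{prop:rep} gives $g\in\cG$ within $1/n$ of $Q_t^h$. Proposition~\ref{prop:menu}, applied to $\rho_t/(7C)$, then gives $\Gamma_t(\tau_t[\hat\theta_t,\hat w,g],h)\le O(C\Lambda/n)$.

The function $\Gamma_t$ is convex in $\tau$ and affine in $h$. By the minimax theorem, a single convex combination $\bar\tau_t$ of the entries $\{\tau_t[\hat\theta_t,\hat w,g]:g\in\cG\}$ satisfies
\begin{equation}\label{eq:steer}
\Gamma_t(\bar\tau_t,h)\le O(C\Lambda/n)\qquad\text{for all }h .
\end{equation}
Let $\bar\pi_t=\hat\theta_t\bar\tau_t+(1-\hat\theta_t)\sigma_t$. Then $\bar\pi\in\Pi$.

\paragraph{Reducing to the errors of a critic.}
Let $k$ be any critic that passes for $\bar\pi$, and set $h_t=k_t(\cdot,\bar\tau_t)$. By Proposition~\ref{prop:rep}, some $e_t\in\cE$ is within $1/n$ of $Q_t^h-k_t$. Since $\rho_t$ has state marginal $\nu_t$ and mass at most $7C$,
\begin{align*}
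\ip{\rho_t}{\theta_t(Q_t^h-h_t)}&\le\ip{\rho_t}{\theta_tQ_t^h}-\ip{\nu_t}{\theta_tQ_t^h(\cdot,\bar\tau_t)}+\ip{\nu_t}{\theta_t(e_t)_+(\cdot,\bar\tau_t)}+O(C/n)\\
&\le21C\ip{\mu_t}{\theta_t\psi(e_t)}+O(C\Lambda/n).
\end{align*}
The second line uses \eqref{eq:steer} and $x_+\le\psi(x)+1/n$.

Define the \emph{carried error} $b_t=(1-\theta_t)\,e_t(\cdot,\sigma_t)$, with $b_{T+1}=0$. By \eqref{eq:stopped},
\begin{equation}\label{eq:carry}
V_t^h-k_t(\cdot,\bar\pi_t)=b_t+O(1/n).
\end{equation}
Proposition~\ref{prop:flow}(c) therefore gives
\begin{equation}\label{eq:reduce}
J(\pi^\star)\le k_1(s_1,\bar\pi_1)+\psi(b_1(s_1))+21C\sum_t\ip{\mu_t}{\theta_t\psi(e_t)}+O(CT\Lambda/n).
\end{equation}

\paragraph{Telescoping the errors.}
Let $Z$ be the residual of $k$ under $\bar\pi$, as in Section~\ref{sec:tests}. By \eqref{eq:stopped} and \eqref{eq:carry},
\[
e_t(s,a)-(P_tb_{t+1})(s,a)=\E[Z\mid s,a]+O(1/n).
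\]
By convexity, $\psi(e_t(s,a))\le\psi(b_{t+1}(s'))+\psi'(e_t(s,a))\,\big(e_t(s,a)-b_{t+1}(s')\big)$. Take the expectation $\E_t$. By flow balance, $s'$ has the state law of $\mu_{t+1}$. Since $\psi'(e_t)/7\in\cW$, Proposition~\ref{prop:tests}(a) gives
\[
\ip{\mu_t}{\psi(e_t)}\le\ip{\mu_{t+1}}{\psi(b_{t+1})}+O\Big(\frac{\Lambda}{\lambda n}\Big),
\]
where the first term on the right is $0$ for $t=T$.

Convexity and $\psi(0)=0$ also give $\psi(b_t)\le(1-\theta_t)\psi(e_t(\cdot,\sigma_t))$. So Proposition~\ref{prop:default}, applied to $\hat\theta_t$ and $e_t$, yields
\[
\ip{\mu_t}{\psi(b_t)}+\ip{\mu_t}{\theta_t\psi(e_t)}\le\ip{\mu_t}{\psi(e_t)}+O(\Lambda/n).
\]
Chain the last two displays and sum over $t$:
\[
\psi(b_1(s_1))+\sum_t\ip{\mu_t}{\theta_t\psi(e_t)}\le O\Big(\frac{T\Lambda}{\lambda n}\Big).
\]

\paragraph{Conclusion.}
Since $CT\Lambda/(\lambda n)=\lambda$, inequality \eqref{eq:reduce} now reads $J(\pi^\star)\le k_1(s_1,\bar\pi_1)+O(\lambda)$. This holds for every critic that passes for $\bar\pi$, and at least one does. Hence $\underline J_C(\bar\pi)\ge J(\pi^\star)-O(\lambda)$. By Proposition~\ref{prop:tests}(b),\[
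J(\hat\pi)\ge\underline J_C(\bar\pi)-1/n\ge J(\pi^\star)-O(\lambda).
\]
Finally, $C<2C^{\pi^\star}$ and $\Lambda\le16\log(2nTN/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bound is Theorem~\ref{thm:upper} with $\delta=1/n$, because $N\ge\xi^{-2}$ implies $\log(2n^2TN)=O(\log N)$. The lower bound is a standard hypercube argument, of the kind used for tabular problems by \citet{rashidinejad2021} and \citet{li2024}.

\paragraph{MDP construction.}
Let $L=\lfloor\log_2(N\xi)\rfloor\ge\frac14\log_2N$ and $K=L(T-1)$. The states are $\texttt{wait}=s_1$, \texttt{end}, and contexts $j=1,\dots,L$. The actions are $0$ and $1$.

At step $t<T$, either action moves \texttt{wait} to a uniformly random context with probability $1/(T-t)$, and otherwise leaves it unchanged. Every context leads to the absorbing state \texttt{end}. So each episode visits exactly one of the $K$ pairs $(t,j)$ with $t\ge2$, uniformly at random.

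Only contexts give reward. At $(t,j)$, action $0$ pays $\mathrm{Bernoulli}(1/2)$ and action $1$ pays $\mathrm{Bernoulli}(1/2+\Delta\omega_{t,j})$. Here the signs $\omega_{t,j}\in\{\pm1\}$ are unknown, and $\Delta=\min\{\frac14,\frac1{10}\sqrt{KC/n}\}$.

Each $Q_t^\pi$ is determined by $L$ signs and its value at \texttt{wait}. Rounding that value gives a class, independent of $\omega$, of size at most $2^L/\xi\le N$ that satisfies Assumption~\ref{as:real}.

\paragraph{Offline dataset.}
The logging policy plays action $1$ with probability $1/C$. Actions do not affect the states, so every policy has $C^\pi\le C$.

\paragraph{Lower bound.}
Flipping one sign changes only the rewards of action $1$ at one pair $(t,j)$. For every $H$, the expected number of such rewards in the dataset is $2n/(KC)$. Each contributes at most $4\Delta^2/(\frac14-\Delta^2)\le64\Delta^2/3$ to the Kullback--Leibler divergence, so the total divergence is below $1/2$.

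By Pinsker's inequality, the two laws of the dataset are within total variation $1/2$. Under uniformly random signs, any learner therefore plays the worse action at each pair with probability at least $1/4$. Its expected loss is at least $\Delta/4$. \qed

\subsection{Neither Assumption Can Be Dropped}

\paragraph{Flow balance.}
\citet{foster2022} construct problems with all-policy realizability, $|\cF|=2$ and constant concentrability that require $\Omega(|\cS|^{1/3})$ transitions. They state this for discounted MDPs and note that it extends to horizon three. Their data include unreachable states, which Assumption~\ref{as:flow} excludes. Their second lower bound samples only the first steps of a discounted process, so its data are also unbalanced.

\paragraph{All-policy realizability.}
Representing only the optimal value function is not enough under single-policy coverage, even with complete trajectories \citep{liu2026}. \citet{jia2024} prove a related exponential lower bound for policy evaluation when only the target policy's values are representable.

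\section{Implications for Offline RL Design}

\subsection{Value-Preserving Representations Make Cropping Safe}

Suppose that a representation merges only states that have the same action values under every policy. Then the functions of that representation satisfy Assumption~\ref{as:real}, and any logged dataset that covers an optimal policy is $1$-sufficient. The merged states may have different dynamics, so the representation need not be Markov.

This is consistent with the three counterexamples of \citet{nidadala2026}. Two of them merge states of different value. The third discards rewards beyond the window instead of bootstrapping them.

\subsection{Linear and Learned Features}

Suppose that every $Q_t^\pi$ is linear in $D$ known features. By a volume argument, the linear functions bounded by $1$ have a $\xi$-net of size $(3/\xi)^D$. For per-step rewards in $[0,1]$, rescaling Theorem~\ref{thm:upper} shows that $\widetilde O(CT^3D/\varepsilon^2)$ transitions per step suffice for error $\varepsilon$. If the features are only known to belong to a finite set $\Psi$, the same bound holds with $D+\log|\Psi|$ in place of $D$.

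\subsection{What the Result Does Not Say}

Our learner is not computationally efficient. The comparison between window lengths is a worst-case statement, and long windows may still help on particular problems. Assumption~\ref{as:real} requires polynomially small approximation error. This costs only a logarithm for parametric classes, but it makes the bound uninformative for typical nonparametric classes and for substantial misspecification. Any worst-case advantage of long windows in policy optimization, beyond constants and logarithms, must come from such departures from our setting.

\section{Related Work}

\paragraph{Offline Reinforcement Learning.}
Most guarantees for general function classes assume Bellman completeness \citep{chen2019,xie2021bellman}, a class containing density ratios \citep{zhan2022}, or a stronger form of coverage \citep{xie2021batch}. For tabular MDPs, the optimal rate under single-policy coverage is known \citep{li2024}.

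\paragraph{Trajectories and All-Policy Realizability.}
The closest results are those of \citet{tkachuk2024} and \citet{tkachuk2025}. They assume linear features, complete trajectories and coverage of all policies, and the latter obtains the bound $\widetilde O(C^3T^7D^3/\varepsilon^2)$. \citet{zheng2026} gives a computationally efficient method for linear features, based on stopped returns along trajectories. The idea of skipping states whose actions nearly tie is due to \citet{weisz2023}. Our gates and Proposition~\ref{prop:rep} adapt it to general classes.

\paragraph{Pessimism and Online Learning.}
Our certificate follows the Bellman-consistent pessimism of \citet{xie2021bellman}, with weighted residual tests as in \citet{xie2020}. The transformation $\varphi$ encodes the total-variance argument of \citet{azar2013}. That on-policy backups do not expand errors is the classical reason for the stability of temporal-difference learning \citep{tsitsiklis1997}. The default rule uses the aggregating method of \citet{vovk1998}, and the menu uses multiplicative weights for games \citep{freund1999}.

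\paragraph{Positioning of This Work.}
To our knowledge, Theorem~\ref{thm:upper} is the first polynomial guarantee for offline policy optimization from isolated logged transitions under all-policy realizability and concentrability alone. The new steps are the one-step potential argument that replaces skipping along a trajectory, the reference flow, and the menu that keeps the set of candidate policies small.

\section{Conclusion}

When a function class represents the action values of every policy, single transitions cut from logged episodes give the same minimax rate as the episodes themselves. The relevant property of the data is flow balance, which holds for every window length. It remains open whether an efficient algorithm can attain this rate, and how window length affects the best achievable error under substantial misspecification.

\end{document}
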